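# Noise Reduction with Near-Optimal Absolute Error for Real-Valued Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *NoiseDown* theorem of Xiao, Bender, Hay and Gehrke lets a data publisher refine a noisy answer repeatedly while paying only the privacy cost of the last version. Its answers carry Laplace noise. For a real-valued query of sensitivity 1, their expected absolute error is $1/\epsilon$, whereas the optimal noise for a single release has error $\Phi(\epsilon)=1/(2\sinh(\epsilon/2))$.

This paper gives a noise reduction scheme, using a public random seed, whose error is below $1/\epsilon$ and at most $\frac43\Phi(\epsilon)$ at every $\epsilon>0$. A second scheme brings the factor below $1.045$ for large $\epsilon$. We also prove lower bounds, for large $\epsilon$, on the worst-case error of any mechanism that takes the real query value as input. For two privacy levels we determine the asymptotic trade-off exactly: at the worst gap between the levels, the best factor is $\cosh(\frac14\ln2)\approx1.015$. For sufficiently many levels, no factor below $1/(\sqrt2\ln2)\approx1.020$ is attainable.

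## 1. INTRODUCTION

A publisher of private statistics often cannot tell in advance how accurate each statistic must be. A hospital that reports total treatment costs, for example, needs little precision for a common disease and much more for a rare one, and it finds out which is which only from the data. It is then natural to begin with rough answers and to improve those that turn out to be inadequate.

Xiao et al. [14] introduced *NoiseDown* for this purpose. Their Theorem 1 states that a Laplace answer can be resampled at a smaller scale in such a way that the old answer reveals nothing beyond the new one. Koufogiannis et al. [6] gave the exact joint law for all privacy levels, and later work covered other noise families and arbitrary release orders [1, 12, 13].

These results show that refinement is free *relative to a given noise family*. The family itself can be costly. For a real-valued query of sensitivity 1, Laplace noise has expected absolute error $1/\epsilon$, while the optimal *staircase* noise [2] has error about $e^{-\epsilon/2}$ for large $\epsilon$. At $\epsilon=10$ the two errors are $0.1$ and $0.0067$. Wang et al. [12] ask for multi-level releases that match the best single release up to a small factor, but report that their method fails for the staircase mechanism. We study how small this factor can be.

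**Our Contributions.** All results concern pure differential privacy and the expected absolute error of a real-valued query. The *ratio* of an answer is its error divided by the staircase error at the same privacy level.

- We give a scheme that retains the privacy guarantee of *NoiseDown*, has strictly smaller error at every $\epsilon>0$, and has ratio at most $4/3$ at every $\epsilon>0$. A variant has ratio at most $1.0449+O(e^{-\epsilon/2})$ (Theorem 1). Both use a data-independent seed that may be published.
- For two levels $\epsilon<\epsilon'$, the setting of the original theorem, we find the optimal trade-off between the two ratios as $\epsilon\to\infty$ (Theorems 2 and 3). For a fixed gap, both ratios can tend to 1 if and only if $e^{(\epsilon'-\epsilon)/2}$ is an integer.
- We show that sufficiently many levels within a window of length $\ln4$ force a ratio above $1.02$ for large $\epsilon$ (Theorem 4). Thus the best asymptotic ratio for serving all levels lies between $1.020$ and $1.045$. We do not determine it exactly.

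The lower bounds hold for the worst-case error over all real query values. They require neither additive noise nor any Markov structure.

## 2. PRELIMINARIES

### 2.1 Problem Formulation

Let $x=q(T)\in\mathbb R$ be the result of a query on a dataset $T$, scaled to have sensitivity 1. A *channel* maps $x$ to a random output. It is *$\epsilon$-private* if the probability of every event changes by a factor of at most $e^\epsilon$ between inputs at distance at most 1. We write $M\preceq M'$ if $M$ is a post-processing of $M'$, that is, if $M(y|x)=\sum_{y'}K(y|y')M'(y'|x)$ for a stochastic kernel $K$ that does not depend on $x$.

The *error* of an answer $Y$ is $\mathrm{err}(Y)=\sup_x\mathbb E|Y-x|$. The relative error of [14] divides $|Y-x|$ by a quantity that depends only on $x$, so our improvements carry over to it.

Geng and Viswanath [2] proved that the least error of an $\epsilon$-private channel of the form $x+Z$, with $Z$ independent of $x$, is
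$$\Phi(\epsilon)=\frac{1}{2\sinh(\epsilon/2)}=\frac{e^{-\epsilon/2}}{1-e^{-\epsilon}}.$$
We use this fact only to justify the benchmark. The *ratio* of an answer at level $\epsilon$ is $\mathrm{err}(Y)/\Phi(\epsilon)$. It is at most $e^{\epsilon/2}\,\mathrm{err}(Y)$.

DEFINITION 1 (NOISE REDUCTION SCHEME). *A* ***scheme*** *on a set $I$ of levels consists of a random seed, independent of the data, and, for each value of the seed, channels $(M_\epsilon)_{\epsilon\in I}$ with countable ranges in $\mathbb R$, such that $M_\epsilon$ is $\epsilon$-private and $M_\epsilon\preceq M_{\epsilon'}$ whenever $\epsilon<\epsilon'$.* □

The expectation in the error includes the seed, while privacy holds for every value of the seed. Our lower bounds apply to a wider class.

DEFINITION 2 (JOINT RELEASE). *A* ***joint release*** *at levels $\epsilon_1<\dots<\epsilon_n$ is a channel from $x\in\mathbb R$ to $(Y_1,\dots,Y_n)\in\mathbb R^n$ such that $(Y_1,\dots,Y_i)$ is $\epsilon_i$-private for each $i$.* □

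### 2.2 Resampling from a Scheme

Suppose that $y$ was released at level $\epsilon$, and let $K$ witness $M_\epsilon\preceq M_{\epsilon'}$. The publisher refines $y$ by drawing $y'$ with probability
$$M_{\epsilon'}(y'|x)\,K(y|y')\,/\,M_\epsilon(y|x).\tag{1}$$
For levels fixed in advance, each answer then has law $M_\epsilon(\cdot|x)$. The following is the argument of [14] in our notation.

PROPOSITION 1 (ONLY THE LAST ANSWER COSTS). *Fix the seed, and refine an answer finitely many times by (1), choosing the levels and the stopping time from the earlier answers. The probability of a transcript that ends with answer $y$ at level $\epsilon$ is $M_\epsilon(y|x)$ times a factor that does not depend on $x$.*

PROOF. In the product of the probabilities (1), the factors $M$ telescope. □

Given the seed, the posterior of the dataset therefore depends only on the last answer and its level. This is the property in Equation 5 of [14]. In particular, a scheme yields a joint release at any finite set of its levels.

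The same product formula applies when several queries $q_j$ are refined in an interleaved way, as in the *iReduct* algorithm of [14]. If $q_j$ ends at level $\epsilon^{(j)}$, then the privacy loss of the transcript between datasets $T_1,T_2$ is at most $\sum_j\epsilon^{(j)}\lceil|q_j(T_1)-q_j(T_2)|\rceil$.

## 3. FIRST-CUT SOLUTIONS

The generic way to refine an answer is to make independent releases with doubling budgets [8]. This loses a constant factor in $\epsilon$. Since $\Phi$ decays exponentially, the resulting ratio is unbounded.

A better idea is to stack noises. For $k\in\mathbb Z$, choose $\epsilon_k$ with $\Phi(\epsilon_k)=2^{-k}$, and let $Z_k$ be independent staircase noises at these levels. For $\epsilon\in[\epsilon_k,\epsilon_{k+1})$, answer $x+\sum_{j\ge k}Z_j$. The answers are ordered by post-processing, and the error is at most $2^{1-k}\le4\Phi(\epsilon)$.

The correct order of the error is thus easy to obtain. However, stacking does not improve on *NoiseDown* at small $\epsilon$, where Laplace noise is nearly optimal. Its weakness is that the noise of the accurate answers is present in the rough ones but receives no credit for protecting them. The next section makes that noise count.

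## 4. NOISE REDUCTION ON NESTED GRIDS

### 4.1 Rationale

For large $\epsilon$, staircase noise has a flat peak of some width $w$ and a floor of height about $e^{-\epsilon}/w$ on $[-1,1]$. Its error is about $w/4+e^{-\epsilon}/w$, which is least at $w=2e^{-\epsilon/2}$.

We obtain the peak by rounding $x$ to a randomly shifted grid, and the floor by running a short random walk on that grid. The floor can be lowered continuously, but a cell can only be divided into a whole number of equal cells. To bridge the step from $w$ to $w/2$, we disclose gradually which half of its cell contains $x$.

### 4.2 Building Blocks

The seed contains an offset $\theta$, uniform on $[0,w_0)$. Every grid width $w$ that we use divides $w_0$. Write
$$x=\theta+w\left(j+\tfrac12+u\right),\qquad j\in\mathbb Z,\quad u\in[-\tfrac12,\tfrac12).$$
For each fixed $x$, the position $u$ is uniform. Let $s=1$ if $u\ge0$ and $s=-1$ otherwise. Inputs at distance at most 1 have indices $j$ at distance at most $m=\lceil1/w\rceil$.

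DEFINITION 3 (GRID CHANNEL). *Let $g$ be a symmetric probability mass function on $\mathbb Z$ with its maximum at 0, and let $0\le\xi<1$. The channel $\mathcal C(w,g,\xi)$ draws $(y,\sigma)\in\mathbb Z\times\{\pm1\}$ with probability*
$$\tfrac12\,g(y-j)\,\bigl(1+\xi\sigma s\,\mathbf 1[y=j]\bigr)$$
*and publishes $Y=\theta+w(y+\frac12+\sigma c)$, where $c=\xi/(2+2\xi)$.* □

Given $\theta$, the answer $Y$ determines $(y,\sigma)$ when $\xi>0$. When $\xi=0$, it determines $y$, and $\sigma$ is an independent coin. We may therefore identify $Y$ with $(y,\sigma)$ in all statements about privacy and post-processing.

Call $g$ *$E$-smooth* if $g(i)\le Eg(i')$ whenever $|i-i'|\le m$. Define $\psi(H)=3-H-1/H$.

LEMMA 1 (GRID CHANNELS).

1. *The noise $Y-x$ is symmetric, its law does not depend on $x$, and*
$$\mathrm{err}(Y)=w\Bigl(\tfrac14g(0)\,\psi(1+\xi)+\sum_i|i|\,g(i)\Bigr).$$
2. *If $g$ is $E$-smooth and $\xi\le1-1/E$, the channel is $\ln(E(1+\xi))$-private.*
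3. *If $\xi_0\le\xi$, then $\mathcal C(w,g,\xi_0)\preceq\mathcal C(w,g,\xi)$.*

PROOF. (1) Put $i=y-j$, so that $Y-x=w(i+\sigma c-u)$. The law of $(i,\sigma,u)$ does not depend on $x$ and is invariant under negation. Given $i\ne0$, the term $\sigma c-u$ has mean zero and absolute value below 1, so the mean error is $w|i|$. On the event $i=0$, the variable $\sigma u$ has density $g(0)(1+\xi)$ on $(0,\frac12)$ and $g(0)(1-\xi)$ on $(-\frac12,0)$. This event contributes
$$w\,g(0)\left(\tfrac14+(1+\xi)c^2-\xi c\right)=\tfrac14w\,g(0)\,\psi(1+\xi).$$

(2) Divide the probability of $(y,\sigma)$ under $x$ by its probability under a neighboring input with index $j'$. If $y\ne j'$, the quotient is at most $(1+\xi)E$ by smoothness. If $y=j'$, it is at most $(1+\xi)/(1-\xi)\le(1+\xi)E$.

(3) For $\xi>0$, flip $\sigma$ with probability $(1-\xi_0/\xi)/2$. □

We next choose $g$. Write $W_mf(j)=\sum_{|k|\le m}f(j+k)$.

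DEFINITION 4 (WALK DISTRIBUTION). *Let $P>2m+1$. Start a walk at 0. In each round, with probability $2m/(P-1)$ take a step uniform on $\{\pm1,\dots,\pm m\}$, and otherwise stop. Then $G_{m,P}$ is the law of the final position.* □

Conditioning on the first round shows that $G=G_{m,P}$ satisfies
$$PG-W_mG=(P-2m-1)\,\delta_0.\tag{2}$$
Hence $G$ is $(P-1)$-smooth. It is symmetric, and its maximum is at 0, because $G(i)\le\frac{2m}{P-1}\max G$ for $i\neq0$. Also $G(0)\ge1-2m/(P-1)$. The walk takes $2m/(P-1-2m)$ steps on average, each of mean length $(m+1)/2$. By Lemma 1,
$$\mathrm{err}\,\mathcal C(w,G_{m,P},\xi)\le\frac w4\,\psi(1+\xi)+\frac{w\,m(m+1)}{P-1-2m}.\tag{3}$$

The advantage of the walk distribution is that its post-processings are easy to recognize. The next lemma extends a criterion of Gupte and Sundararajan [4] for geometric noise, which is the case $m=1$.

LEMMA 2 (POST-PROCESSING CRITERION). *Let $M(o|j)$ be a channel with input $j\in\mathbb Z$ and countably many outputs. If $W_mM(o|\cdot)\le P\,M(o|\cdot)$ for every $o$, where $P>2m+1$, then $M$ is a post-processing of $j+N$ with $N\sim G_{m,P}$.*

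PROOF. Let $K(o|\cdot)=(P-W_m)M(o|\cdot)/(P-2m-1)$. This is nonnegative, and its sum over $o$ is 1. Convolutions commute, so (2) gives $\sum_iG_{m,P}(i-j)K(o|i)=M(o|j)$. □

LEMMA 3 (REFINING THE GRID). *Suppose that $W_mg\le Pg$. Let $k\ge1$ be an integer, let $m'=\lceil k/w\rceil$, and let $P'\ge kP$ with $P'>2m'+1$. Then*
$$\mathcal C(w,g,\xi)\preceq\mathcal C(w/k,G_{m',P'},0)$$
*holds if $\xi=0$. It also holds if $k=2$ and $P(1-\xi)g(0)\ge1$.*

PROOF. In both cases the left channel depends on $x$ only through the index $j'$ on the fine grid, and $j=\lfloor j'/k\rfloor$. Fix an output $(y,\sigma)$, and let $f(j')$ be its probability. The sum of $f$ over the $k$ fine cells inside a coarse cell $\ell$ is $\frac k2g(y-\ell)$. Since $m'\le km$, the fine cells within distance $m'$ of $j'$ lie in coarse cells within distance $m$ of $j$. Therefore
$$W_{m'}f(j')\le\tfrac k2\,W_mg(y-j).$$
If $y\ne j$ or $\xi=0$, the right side is at most $\frac k2Pg(y-j)=kPf(j')$. Otherwise, the inequality $W_mg(0)\le1\le P(1-\xi)g(0)$ bounds it by $kPf(j')$ again. Now apply Lemma 2. □

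### 4.3 Serving All Privacy Levels

Fix $\alpha\ge2.6$. For $w\le1/4$, the *stage of width $w$* serves the levels for which $P=e^\epsilon+1$ lies in $[\alpha/w^2,\,4\alpha/w^2)$. Put $P_*=2\alpha/w^2$ and $E=P_*-1$. The stage has two phases.

- **Lowering the floor.** If $P\le P_*$, use $\mathcal C(w,G_{m,P},0)$.
- **Disclosing the half.** If $P>P_*$, use $\mathcal C(w,G_{m,P_*},\xi)$ with $\xi=\min\{e^\epsilon/E-1,\ 1-2/E\}$.

The stage of width $w/2$ starts where this one ends, at $P=2P_*$.

Consecutive stages form a scheme. Indeed, $\alpha/w^2-1\ge4m$, so all the walk distributions are defined and have mass at least $1/2$ at 0. Each channel is $\epsilon$-private by Lemma 1(2). The first phase is ordered by Lemma 3 with $k=1$, and the second by Lemma 1(3). Finally, $P_*(1-\xi)G_{m,P_*}(0)\ge P_*/E>1$, so Lemma 3 with $k=2$ links the stage to its successor.

THEOREM 1 (ALL LEVELS). *There are schemes with the following errors. In both, the noise is symmetric and its law does not depend on $x$.*

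*(a) A scheme on $(0,\infty)$ satisfies $\mathrm{err}<1/\epsilon$ and $\mathrm{err}\le\frac43\Phi(\epsilon)$ at every level.*

*(b) A scheme on $[6,\infty)$ has, at level $\epsilon$, ratio at most*
$$\frac1{\ln2}\sqrt{\frac{44-30\sqrt2}{3}}+O(e^{-\epsilon/2})=1.0448\ldots+O(e^{-\epsilon/2}).$$

PROOF. Part (a) uses the stages with $\alpha=4$ and widths $\frac14,\frac18,\dots$, preceded by a separate construction for $e^\epsilon<63$. Appendix A gives the complete proof.

For (b), put $c_1=(7-4\sqrt2)/6$, $c_2=2-\sqrt2$ and $\alpha=c_2/c_1=2.616\ldots$. Add to the seed a variable $\phi$, uniform on $[0,1)$, and use the stages of widths $w_0,w_0/2,\dots$ with $w_0=2^{-2-\phi}$. They cover $[6,\infty)$ because $64\alpha<e^6$.

Fix $\epsilon\geq 6$, let $w$ be the width of its stage, and put $t=w\sqrt{P/\alpha}\in[1,2)$. Then $\log_2t$ is uniform on $[0,1)$. In the second phase, $t>\sqrt2$ and $1+\xi=t^2/2+O(1/P)$. By (3), up to an additive $O(P^{-1/2})$, the ratio given $\phi$ is at most
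$$\frac{\sqrt\alpha\,t}{4}+\frac1{\sqrt\alpha\,t}\quad(t\le\sqrt2),\qquad\quad \frac{\sqrt\alpha\,t}{4}\,\psi\!\left(\frac{t^2}2\right)+\frac t{2\sqrt\alpha}\quad(t>\sqrt2).$$
We integrate against the density $1/(t\ln2)$. Since
$$\frac{\sqrt2-1}4+\frac14\int_{\sqrt2}^2\psi\!\left(\frac{t^2}{2}\right)dt=c_1,\qquad\int_1^{\sqrt2}\frac{dt}{t^2}+\frac{2-\sqrt2}2=c_2,$$
the result is $(c_1\sqrt\alpha+c_2/\sqrt\alpha)/\ln2=2\sqrt{c_1c_2}/\ln2$. This is the stated constant. □

At $\epsilon=10$, for example, part (a) gives an error below $0.009$, compared with $0.1$ for *NoiseDown*.

### 4.4 Serving Two Privacy Levels

When only two levels $\epsilon<\epsilon'$ are needed and both are known in advance, the grids can be tuned to them. Define
$$r=e^{(\epsilon'-\epsilon)/2},\qquad d=\min_{k\in\{1,2,\dots\}}|\ln(r/k)|.\tag{4}$$
Here $r$ is the quotient of the two ideal peak widths, and $d$ measures how far it is from an integer. We have $0\le d\le\frac12\ln2$, and the upper bound is attained at $\epsilon'-\epsilon=\ln2$.

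THEOREM 2 (TWO LEVELS). *For all sufficiently large $\epsilon$, all $\epsilon'>\epsilon$ and all $a\in[0,d]$, there is a scheme on $\{\epsilon,\epsilon'\}$ whose ratios satisfy*
$$\rho\le\cosh a+O(e^{-\epsilon/2}),\qquad\rho'\le\cosh(d-a)+O(e^{-\epsilon/2}).$$
*The implied constants are absolute.*

PROOF. Let $k$ attain the minimum in (4), and write $r/k=e^{\eta d}$ with $\eta=\pm1$. If $k\ge2$, comparison with $k-1$ gives $r^2\ge k(k-1)$. So $r^2\ge k$ in all cases.

Put $w=w_0=2e^{-\epsilon/2-\eta a}$, so that $w/k=2e^{-\epsilon'/2+\eta(d-a)}$. Use the channels $\mathcal C(w,G_{m,e^\epsilon},0)$ and $\mathcal C(w/k,G_{m',e^{\epsilon'}},0)$, where $m'=\lceil k/w\rceil$. They are private by Lemma 1. They are ordered by Lemma 3, since $e^{\epsilon'}\ge ke^\epsilon$. By (3),
$$\rho\le e^{\epsilon/2}\left(\frac w4+\frac{e^{-\epsilon}}w\right)+O(e^{-\epsilon/2})=\cosh a+O(e^{-\epsilon/2}).$$
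The bound on $\rho'$ is obtained in the same way. □

## 5. LOWER BOUNDS

### 5.1 Peaks and Floors

We first show that every joint release must pay for a peak and a floor. Consider a joint release with finite ratios $\rho_i$ at levels $\epsilon_i=\epsilon+2\ln t_i$, where $t_i\ge1$.

Multiply inputs and outputs by $\Lambda=e^{\epsilon/2}$, so that inputs at distance at most $\Lambda$ are neighbors. We may assume that the outputs lie on a grid: rounding preserves privacy, and a fine enough grid changes the ratios by arbitrarily little.

Fix $L>0$ and $0<R<\Lambda/2$. For a prefix $v=(y_1,\dots,y_i)$, let $f_v(x)$ be its probability on input $x$, and put $F_v=f_v\mathbf 1_{[-L,L]}$. Define
$$D_v=\int\min\{|x-y_i|,R\}\,F_v(x)\,dx,\qquad h_v=\sup_{|x-y_i|\le R}F_v(x).$$

LEMMA 4 (COST OF A PEAK). *For each $i$,*
$$\frac1{2L}\sum_{|v|=i}\left(t_iD_v+\frac{h_v}{t_i}\right)\le\frac{1+\Lambda/L}{(1-2R/\Lambda)^2(1-e^{-\epsilon})}\;\rho_i.$$

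PROOF. By privacy of the prefix, $f_v\ge h_v/(\Lambda t_i)^2$ on the interval $|x-y_i|\le\Lambda-R$. If $h_v>0$, this interval lies in $I=[-L-\Lambda,L+\Lambda]$. Consequently
$$\int_I(|x-y_i|-R)_+\,f_v\,dx\ge(1-2R/\Lambda)^2\,h_v/t_i^2.$$
Adding $D_v$ gives $\int_I|x-y_i|f_v\,dx\ge(1-2R/\Lambda)^2(D_v+h_v/t_i^2)$. The sum of the left side over $v$ is at most $2(L+\Lambda)\,\Lambda\rho_i\Phi(\epsilon_i)$, and $\Lambda\Phi(\epsilon_i)\le1/(t_i(1-e^{-\epsilon}))$. □

### 5.2 Two Levels

The next theorem shows that the curve of Theorem 2 is optimal for every weighting of the two answers.

THEOREM 3 (OPTIMALITY FOR TWO LEVELS). *Fix $\omega\in(0,1)$. As $\epsilon\to\infty$, uniformly in $\epsilon'>\epsilon$, every joint release at levels $\epsilon,\epsilon'$ satisfies*
$$\omega\rho+(1-\omega)\rho'\ge\min_{0\le a\le d}\bigl[\omega\cosh a+(1-\omega)\cosh(d-a)\bigr]-O_\omega(e^{-\epsilon/2}).$$
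*In particular, the infimum of $\max\{\rho,\rho'\}$ over joint releases is $\cosh(d/2)+O(e^{-\epsilon/2})$.*

PROOF. Put $\bar\omega=1-\omega$, and let $\kappa$ be the displayed minimum. Expanding in $e^{\pm a}$ gives $\kappa^2=\omega^2+\bar\omega^2+2\omega\bar\omega\cosh d$. By (4),
$$\kappa^2\le(\omega+\bar\omega r/k)(\omega+\bar\omega k/r)\qquad\text{for all integers }k\ge1.\tag{5}$$
Take $t_1=1$, $t_2=r$ and $R=2/\min\{\omega,\bar\omega\}$. Note that $\kappa<2$.

Fix a first answer $v=(y)$. Index its extensions by the second answer $z$, so that $F_v=\sum_zF_{vz}$. Let
$$p_z(x)=(\kappa-\omega|x-y|-\bar\omega r|x-z|)_+.$$
Only finitely many $p_z$ are nonzero, and $p_z(x)>0$ implies that $x$ is within $R$ of both $y$ and $z$. We claim that
$$\sum_z\int p_zF_{vz}\le\omega h_v+\frac{\bar\omega}r\sum_zh_{vz}.\tag{6}$$

This is trivial if $h_v=0$. Otherwise we use systematic sampling [9]. For the $z$ with $p_z\not\equiv0$, in increasing order, place adjacent intervals of lengths $h_{vz}$ on a line. Let $S$ be the set of $z$ whose interval meets a uniformly shifted copy of $h_v\mathbb Z$. Then $\mathbb E|S|\le\sum_zh_{vz}/h_v$, and a block $B$ of consecutive indices meets $S$ with probability $\min\{1,\sum_{z\in B}h_{vz}/h_v\}$.

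For each $x$ and each $s>0$, the set $B=\{z:p_z(x)>s\}$ is such a block, and
$$\sum_{z\in B}F_{vz}(x)\le\min\Bigl\{h_v,\sum_{z\in B}h_{vz}\Bigr\}=h_v\Pr[B\cap S\neq\emptyset].$$
Integration over $s$ yields $\sum_zp_z(x)F_{vz}(x)\le h_v\,\mathbb E\max_{z\in S}p_z(x)$, where an empty maximum is 0.

Suppose that $|S|=k\ge1$, and let $\ell$ be the measure of the set where $\max_{z\in S}p_z>0$. Over this set, $|x-y|$ integrates to at least $\ell^2/4$, and the distance to $S$ integrates to at least $\ell^2/(4k)$. By (5),
$$\int\max_{z\in S}p_z\le\kappa\ell-\left(\omega+\frac{\bar\omega r}k\right)\frac{\ell^2}4\le\frac{\kappa^2}{\omega+\bar\omega r/k}\le\omega+\frac{\bar\omega k}r.$$
The final bound also holds for $k=0$. Taking expectations proves (6).

By the choice of $R$,
$$\kappa\le\omega\min\{|x-y|,R\}+\bar\omega r\min\{|x-z|,R\}+p_z(x).$$
Multiply by $F_{vz}$, integrate, sum over $v$ and $z$, and apply (6). This gives
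$$2L\kappa\le\omega\sum_{|v|=1}(D_v+h_v)+\bar\omega\sum_{|v|=2}(rD_v+h_v/r).$$
Lemma 4 with $L\to\infty$ proves the inequality of the theorem. For the last assertion, take $\omega=1/2$ here and $a=d/2$ in Theorem 2. □

### 5.3 Many Levels

For many levels we use a dual argument. At step $i$ we see the answer $y_i$ and place a nonnegative function $\mu_i$ of small mass near it, without knowing the later answers. The aim is that every input $x$ is either far from the answers or well covered by the $\mu_i$. The two alternatives are then charged to $D_v$ and $h_v$ respectively.

LEMMA 5 (ONLINE COVERING). *Let $n\ge2$, $\tau=1/n$, $t_i=1+i\tau$ and $\Gamma_n=\exp(2(1+\ln n)/n)$. For every real sequence $y_1,\dots,y_n$ there are functions $\mu_i\ge0$ such that $\mu_i$ depends only on $y_1,\dots,y_i$, vanishes outside $[y_i-n,y_i+n]$, and*
$$\int\mu_i\le\frac{\Gamma_n\tau}{t_{i-1}t_i},\qquad\sum_{i=1}^n\bigl(\tau|x-y_i|+\mu_i(x)\bigr)\ge\frac1{\sqrt2}\quad\text{for all }x.$$

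PROOF. Put $r_i=1-i\tau$ and $\lambda_i=2\tau/(2\tau+r_it_i)$. Then $\lambda_n=1$, and
$$\lambda_ir_{i-1}-\tau=\lambda_ir_i^2/2\in[0,\tau].\tag{7}$$
Starting from $\pi_0\equiv1/\sqrt2$, define
$$\mu_i=\lambda_i\bigl(\pi_{i-1}-r_{i-1}|x-y_i|\bigr)_+,\qquad\pi_i=\pi_{i-1}-\tau|x-y_i|-\mu_i.$$
Since $r_{n-1}=\tau$ and $\lambda_n=1$, we have $\pi_n\le0$, which is the covering inequality. The claim about supports follows from $\pi_{i-1}\le1$ and $r_{i-1}\ge1/n$. It remains to bound the masses.

*Step 1: $\pi_i$ is $i\tau$-Lipschitz.* The function $\pi_i$ is the minimum of
$$\pi_{i-1}-\tau|x-y_i|\qquad\text{and}\qquad(1-\lambda_i)\pi_{i-1}+(\lambda_ir_{i-1}-\tau)|x-y_i|.$$
The claim follows by induction from (7).

*Step 2: a potential.* For $i<n$, let
$$B_i=\sup_z\int(\pi_i-r_i|x-z|)_+\,dx,$$
so that $B_0=1/2$. We show that $B_i\le(1-\lambda_i)B_{i-1}$ for $1\le i<n$.

Assume that $B_i>0$. The positive part of $\pi_i$ has compact support, so the supremum is attained at some $z$. By reflection we may assume that $\delta=y_i-z\ge0$. Put
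$$U=\pi_i-r_i|x-z|,\qquad A=\{U>0\},\qquad \Delta=|x-y_i|-|x-z|.$$
The point $z$ minimizes $z'\mapsto\int_A|x-z'|\,dx$, since a better $z'$ would give a value larger than $B_i$. Hence the parts $A^-$ and $A^+$ of $A$ to the left and right of $z$ have the same measure $a$. Let $J=\int_0^a(\delta-s)_+\,ds$.

On $A^-$ we have $\Delta=\delta$, and on $A^+$ we have $\Delta=-\delta+2(\delta-(x-z))_+$. Therefore
$$\int_A\Delta\le2J.\tag{8}$$
By Step 1, $U_+$ is 1-Lipschitz. It has compact support, and its derivative vanishes almost everywhere off $A$. Thus $U(x)\le|A\cap(-\infty,x)|$ for $x\in A$. Using this measure as the variable of integration, and using $r_i\le1$, we get
$$\int_A(r_i\Delta-U)_+\ge\int_{A^-}(r_i\delta-U)_+\ge\int_0^a(r_i\delta-s)_+\,ds\ge r_i^2J.\tag{9}$$

Let $\nu=\pi_{i-1}-r_{i-1}|x-y_i|$. Then $U=\nu-\lambda_i\nu_++r_i\Delta$, so the negative part of $\nu$ is $\nu_-=(r_i\Delta-U)_+$. Substituting $\nu_+=\nu+\nu_-$ and applying (7) gives
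$$U=(1-\lambda_i)\bigl(\pi_{i-1}-r_{i-1}|x-z|\bigr)+\lambda_i\Bigl(\tfrac12r_i^2\Delta-(r_i\Delta-U)_+\Bigr).$$
Integrate over $A$. The left side gives $B_i$, and the first term on the right gives at most $(1-\lambda_i)B_{i-1}$. The second term gives at most 0, by (8) and (9).

*Step 3: the masses.* Let $B_i^*=r_i/(2t_i)$. Then $B_0^*=B_0$, and for $1\le i<n$,
$$(1-\lambda_i)\frac{B^*_{i-1}}{B_i^*}=\frac{1+2\tau/(r_it_{i-1})}{1+2\tau/(r_it_i)}\le1+\frac{2\tau^2}{r_i}=1+\frac2{n(n-i)}.$$
With Step 2, this gives $B_i\le\Gamma_nB_i^*$ for all $i<n$. Finally $\lambda_i\le2\tau/(r_{i-1}t_i)$, so
$$\int\mu_i\le\lambda_iB_{i-1}\le\frac{\Gamma_n\tau}{t_{i-1}t_i}.\qquad\square$$

THEOREM 4 (LOWER BOUND FOR MANY LEVELS). *For every $\delta>0$ there are $n$ and $\epsilon_0$ such that, for all $\epsilon\ge\epsilon_0$, every joint release at the levels $\epsilon+2\ln(1+i/n)$, $i=1,\dots,n$, satisfies*
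$$\max_i\rho_i\ge\frac1{\sqrt2\,\ln2}-\delta=1.0201\ldots-\delta.$$

PROOF. Take $R=n$. Since $\tau R=1$, the covering inequality of Lemma 5 remains true when each $|x-y_i|$ is replaced by $\min\{|x-y_i|,R\}$. Multiply it by $F_{(y_1,\dots,y_n)}(x)$, integrate, and sum over all sequences. The $i$-th term depends only on the prefix of length $i$, so
$$\frac{2L}{\sqrt2}\le\sum_{i=1}^n\sum_{|v|=i}\left(\tau D_v+\frac{\Gamma_n\tau}{t_{i-1}t_i}h_v\right)\le\Gamma_n\sum_{i=1}^n\frac\tau{t_{i-1}}\sum_{|v|=i}\left(t_iD_v+\frac{h_v}{t_i}\right).$$
For $e^{\epsilon/2}>2n$, Lemma 4 with $L\to\infty$ gives
$$\max_i\rho_i\ge\frac{(1-2ne^{-\epsilon/2})^2\,(1-e^{-\epsilon})}{\sqrt2\;\Gamma_n\sum_i\tau/t_{i-1}}.$$
As $n\to\infty$, we have $\Gamma_n\to1$ and $\sum_i\tau/t_{i-1}\to\ln2$. Choose first $n$ and then $\epsilon_0$. □

Since $\cosh(d/2)\le\cosh(\frac14\ln2)<1.0151$, many levels are asymptotically more costly than any two.

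## 6. RELATED WORK

Correlated release at several privacy levels goes back to Xiao, Tao and Chen [15] for randomized response, and to Gupte and Sundararajan [4] for geometric noise. *NoiseDown* [14] addresses Laplace noise. The kernel from the accurate Laplace answer to the rough one must have an atom, which the density printed in [14] omits; we take the exact kernel of Koufogiannis et al. [6] as the baseline. Their optimality result concerns Lipschitz privacy, a stronger requirement than the standard definition used in [14] and here, so it does not conflict with Theorem 1. Ligett et al. [8] and Whitehouse et al. [13] develop noise reduction for accuracy-first analysis, and Andersson et al. [1] allow the levels to arrive in any order.

The closest work is that of Wang et al. [12]. They test by characteristic functions whether one noise can be converted into another by adding an independent term. They obtain multi-level versions of geometric noise and of the multi-scale discrete Laplace noise of Harrison and Manurangsi [5] for integer queries, and report that the test fails for staircase noise. Our ratio corresponds to their utility-match factor. Theorems 1 and 2 make this factor close to 1 for real-valued queries, and Theorems 3 and 4 bound it from below for arbitrary joint releases. Harrison and Manurangsi also give infinitely divisible real-valued noise with order-optimal mean squared error at a single level.

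Several of our ingredients are borrowed. Randomly shifted grids are a form of dithered quantization [11]. Log-uniform cell widths appear in Li's study of multi-resolution quantizers [7], which proves a related rate–error trade-off without privacy. Our disclosure of the half cell is a gradual randomized response, in the spirit of [10, 15]. The sampling step in Theorem 3 is the familiar rounding of fractional facility location on a line.

## 7. CONCLUSIONS

An answer to a real-valued query can be refined at no extra privacy cost with less error than Laplace noise at every level, and within $4/3$ of the best single-release noise. For large $\epsilon$, the unavoidable loss is known exactly for two levels, and lies between $2.0\%$ and $4.5\%$ when all levels must be served.

The gain is substantial at moderate and large $\epsilon$. It vanishes as $\epsilon\to0$, and for a count of sensitivity 1 the geometric mechanism is already optimal [3, 4]. The exact constant for all levels remains open. We have not treated squared error or the joint optimization of several queries.

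## APPENDIX

## A. PROOF OF THEOREM 1(a)

Take $w_0=1/2$. We treat three ranges of levels. Every channel is a grid channel, so Lemma 1 gives the claims about symmetry and independence of $x$.

### A.1 The Range $e^\epsilon\le29$

*Construction.* Let $w=1/2$, $m=2$, $b=e^{-\epsilon}$ and $\beta=1/29$. Let $X_b$ take the value $k\ge0$ with probability proportional to $b^{\lceil k/2\rceil}$. Its generating function is proportional to $(1+bz)/(1-bz^2)$. Let $V$ have generating function proportional to
$$\left(1-\frac{\beta^2z^2(1+z)}{1-\beta z^2}\right)^{-1}=\frac{1-\beta z^2}{(1+\beta z)(1-\beta z-\beta z^2)}.$$
The left side shows that the coefficients are nonnegative and summable. We use $\mathcal C(\frac12,g_b,0)$, where $g_b$ is the law of
$$(X_b+V)-(X_b'+V').$$
All variables are independent, and primes denote copies. As the law of a difference of two independent copies, $g_b$ is symmetric and, by Cauchy–Schwarz, largest at 0.

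*Privacy and order.* We have $\Pr[X_b=k+i]\ge b\Pr[X_b=k]$ for $i=1,2$ and all $k$. This inequality survives convolution, so by symmetry $g_b$ is $e^\epsilon$-smooth.

In the logarithm of $(1+bz)/(1-bz^2)$, the coefficient of $z^k$ is $b^k/k$ for odd $k$, and $(2b^{k/2}-b^k)/k$ for even $k$. All these coefficients increase with $b\in(0,1)$. For $b>b'$, the variable $X_b$ is therefore distributed as $X_{b'}$ plus an independent compound Poisson variable. This orders the channels.

*Error.* Put $C=\cosh(\epsilon/2)$ and $S=\sinh(\epsilon/2)$. For $k\ge0$, the variable $X_b-X_b'$ has weight $(1+b^2)b^k$ at $\pm2k$ and weight $(1+b)b^{k+1}$ at $\pm(2k+1)$. The total weight is $(1+b)^3/(1-b)$. Summation gives
$$\gamma:=\Pr[X_b=X_b']=\frac{(2C^2-1)S}{2C^3},\qquad\frac12\,\mathbb E|X_b-X_b'|=\frac{3C^2-1}{4SC^3}.$$

Without $V$ and $V'$, the noise would be $N=(X_b-X_b'-u)/2$. It is symmetric, has density at most $2\gamma$, and satisfies $\mathbb E|N|=\frac12\mathbb E|X_b-X_b'|+\gamma/8$. The function $s\mapsto\mathbb E|N+s|$ is even and has second derivative at most $4\gamma$. Hence adding $(V-V')/2$ raises the error by at most $\gamma\operatorname{Var}V$.

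The variable $Z=X_\beta+V$ has generating function proportional to $1/(1-\beta z-\beta z^2)$, so it has mean $1/9$ and variance $16/81$. Thus
$$\operatorname{Var}V=\operatorname{Var}Z-\operatorname{Var}X_\beta=\frac{16}{81}-\frac{29}{900}-\frac{29}{196}<\frac1{56}.$$
Since $\frac18+\frac1{56}=\frac17$, the ratio is at most
$$Q(C):=2S\left(\frac{3C^2-1}{4SC^3}+\frac\gamma7\right)=\frac{4C^4+15C^2-5}{14C^3}.$$
Here $Q(1)=1$ and $Q'(C)=\frac1{14}\bigl(4-15(C^2-1)/C^4\bigr)>0$. Throughout the range, the ratio is therefore at most $Q(15/\sqrt{29})<1.17$.

If $\epsilon\le2.8$, then $C<2.2$. On $[1,2.2]$ we have $4C^3\le15(C+1)$, which gives $Q'(C)\le2/(7C)$. Consequently
$$Q(C)\le1+\tfrac27\ln C\le1+\frac{\epsilon^2}{28}<\frac{\sinh(\epsilon/2)}{\epsilon/2}=\frac{1/\epsilon}{\Phi(\epsilon)}.\tag{10}$$

### A.2 The Range $29<e^\epsilon<63$

*Construction, privacy and order.* We use $\mathcal C(\frac12,g_\beta,\xi)$ with $\xi=\min\{e^\epsilon/29-1,\ 27/29\}$. Lemma 1 gives privacy, the order within this range, and the link to the previous range.

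The law $g_\beta$ is that of $Z-Z'$. Its generating function is proportional to the reciprocal of
$$1+2\beta^2-(\beta-\beta^2)(z+z^{-1})-\beta(z^2+z^{-2}).$$
Comparing coefficients gives
$$W_2g_\beta\le\left(1+\frac{1+2\beta^2}{\beta-\beta^2}\right)g_\beta=\frac{871}{28}\,g_\beta\le32\,g_\beta.$$
Also $g_\beta(0)\ge\Pr[Z=0]^2=(27/29)^2$, so $32(1-\xi)g_\beta(0)\ge1$. By Lemma 3, every channel of this range is a post-processing of $\mathcal C(\frac14,G_{4,64},0)$.

*Error.* We have $g_\beta(0)\le(27/29)^2+(2/29)^2$ and
$$\mathbb E|Z-Z'|=2\,\mathbb EZ-2\,\mathbb E\min\{Z,Z'\}\le\tfrac29-2\left(\tfrac2{29}\right)^2.$$
With $H=1+\xi$, Lemma 1 yields $\mathrm{err}\le0.109\,\psi(H)+0.1064$.

The function $\sqrt H\,(c-H-1/H)$ is largest at $H=(c+\sqrt{c^2+12})/6$. Evaluating it there gives, for all $H>0$,
$$\sqrt H\,(4-H-1/H)<2.25,\qquad\sqrt H\,(3.68-H-1/H)<1.86.\tag{11}$$
If $e^\epsilon\le56$, then $e^\epsilon=29H$, and the ratio is at most $0.109\cdot\sqrt{29}\cdot2.25<1.33$. Otherwise $H=56/29$ and $\mathrm{err}\le0.1665$, so the ratio is at most $0.1665\sqrt{63}<1.33$.

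### A.3 The Range $e^\epsilon\ge63$

We use the stages of Section 4.3 with $\alpha=4$ and $w=1/m$, for $m=4,8,16,\dots$. The first channel is $\mathcal C(\frac14,G_{4,64},0)$, so the three ranges together form a scheme.

In the second phase of a stage, $E=8m^2-1$ and $m(m+1)/(E-2m)\le20/119<0.17$. With $H=1+\xi$, inequality (3) gives
$$\mathrm{err}\le\frac{\psi(H)+0.68}{4m}.$$
While $\xi=e^\epsilon/E-1$, we have $e^\epsilon\le8m^2H$, and (11) bounds the ratio by $1.86/\sqrt2<1.32$. Once $\xi=1-2/E$, we have $\psi(H)\le0.52$ and $e^{\epsilon/2}<4m$, so the ratio is at most $1.2$.

In the first phase, put $s=e^{\epsilon/2}$. By (3), the ratio is at most
$$\frac s{4m}+\frac{(m+1)s}{s^2-2m}.$$
This is convex in $s$ for $s^2>2m$, so it suffices to check the ends of the phase. At $s^2=4m^2-1$ it is at most $\frac12+\frac8{11}<1.23$. At $s^2=8m^2-1$ it is bounded by the case $H=1$ above.

The ratio is thus at most $4/3$ at every level. For $\epsilon\le2.8$, inequality (10) gives $\mathrm{err}<1/\epsilon$. For $\epsilon>2.8$, the same conclusion follows from
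$$\frac{1/\epsilon}{\Phi(\epsilon)}\ge\frac{\sinh1.4}{1.4}>\frac43.\qquad\square$$
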